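\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{On the complexity of high-order multilevel optimization:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof that the multilevel regularization methods of order $q\geq1$ of Calandra, Gratton, Riccietti and Vasseur converge globally and reach a gradient of norm at most $\epsilon$ in $O(\epsilon^{-(q+1)/q})$ iterations. The proof consists of one estimate on the model error, common to both levels, and one potential that falls by at least one per iteration. It needs no additional assumption and closes a gap in the original argument. The constants originally stated require corrections, and an example shows that our leading constant is best possible. We also show that the accompanying local convergence theorem fails as stated, and we prove a corrected version.
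\end{abstract}

\section{Introduction}
We present a short analysis of the high-order multilevel methods introduced in \cite{cgrv}. It rests on two ideas: to study the difference between the objective and its model as a single function, and to record in a potential whether the lower level is currently available.

Cubic regularization finds a point with gradient norm at most $\epsilon$ in $O(\epsilon^{-3/2})$ iterations \cite{np,arc2}. In \cite{birgin} this bound was extended to $O(\epsilon^{-(q+1)/q})$ for Taylor models of order $q$. Such models are expensive to minimize. Following \cite{nash,rmtr}, the authors of \cite{cgrv} therefore allow a model in fewer variables whenever the restricted gradient is large enough. Their central result, \cite[Theorem 2]{cgrv}, is that the bound $O(\epsilon^{-(q+1)/q})$ survives this change. This is the theorem we reprove. Our references to \cite{cgrv} are to the arXiv text of April 2019; we have not compared it with the journal version.

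The difficulty is that a lower level step controls only the restricted gradient at the \emph{new} iterate, whereas the test that selects the level concerns the \emph{current} iterate. In \cite[Section 4.1.3]{cgrv} the test is applied at the new iterate, where it may fail. The same difficulty arises for multilevel gradient-regularized Newton methods. In \cite{tp} it is avoided by requiring the test at both iterates. In \cite{tv} it is overcome for convex functions with a bounded level set, by following a level-dependent gradient measure through the four possible transitions between levels. A Riemannian version of the analysis of \cite{cgrv}, for $q=1$ and along the original lines, is given in \cite{prs}.

\paragraph{Our contributions}
The whole proof of the complexity bound (Theorem \ref{th_compl}) is Lemma \ref{lem} together with Section \ref{sec_compl}. The lemma replaces the calculus of restricted tensors and the separate expansions of values and gradients on each level used in \cite{cgrv}. The potential replaces the separate counts of the different kinds of iterations, and it resolves the difficulty above without changing the method. Global convergence (Theorem \ref{th_glob}) follows from the same lemma in a few lines.

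The inequalities in the lemma are multilevel analogues of those in \cite{birgin,cgrv}, and the use of $\log\lambda_k$ to pay for rejected steps is standard \cite{arc2,birgin}. Describing a model through its error function is customary for majorization-minimization methods, see for example \cite{nn}. Potentials that combine the objective with a step size parameter are used in \cite{bcms}. To our knowledge, the indicator term in our potential has not been used for multilevel methods; the closest device is the measure of \cite{tv}.

Two statements of \cite{cgrv} cannot be proved as printed. The explicit constants of its Theorem 2 are too small, and we obtain the bound with corrected constants. Its Theorem 3, on local convergence of order $q$, is false, and we replace it by Theorem \ref{th_loc}. The counterexamples and the local analysis play no part in the main proof.

Sections \ref{sec_one} and \ref{sec_multi} recall the one-level and multilevel methods. Section \ref{sec_conv} contains the analysis, Section \ref{sec_ex} the examples, and Section \ref{sec_concl} some closing remarks.

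\section{High-order regularization methods}\label{sec_one}
We wish to minimize $f:\mathbb{R}^{n_h}\to\mathbb{R}$ using derivatives up to a fixed order $q\geq1$. We write $\|\cdot\|$ for the Euclidean norm and for the norms it induces on matrices and multilinear forms, $A[s]^i$ for $A(s,\dots,s)$, and $g_k$ for $\nabla f(x_k)$.

At the iterate $x_k$, the method of \cite{birgin} takes as its model $m_k$ the Taylor polynomial
\begin{equation}\label{taylor}
T_k(s)=f(x_k)+\sum_{i=1}^q\frac1{i!}\nabla^if(x_k)[s]^i .
\end{equation}
Given a regularization parameter $\lambda_k>0$ and a constant $\theta>0$, it approximately minimizes $m_k(s)+\frac{\lambda_k}{q+1}\|s\|^{q+1}$, in the sense that the step $s_k$ satisfies
\begin{equation}\label{step}
m_k(0)-m_k(s_k)\geq\frac{\lambda_k}{q+1}\|s_k\|^{q+1},\qquad
\big\|\nabla m_k(s_k)+\lambda_k\|s_k\|^{q-1}s_k\big\|\leq\theta\|s_k\|^q .
\end{equation}
The trial point $x_k^+=x_k+s_k$ is judged by the ratio
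\begin{equation}\label{rho}
\rho_k=\frac{f(x_k)-f(x_k^+)}{m_k(0)-m_k(s_k)} .
\end{equation}
With constants $0<\eta_1\leq\eta_2<1$, $0<\gamma_2\leq\gamma_1<1<\gamma_3$ and $0<\lambda_{\min}<\lambda_0$, the update is
\begin{equation}\label{update}
(x_{k+1},\lambda_{k+1})=\begin{cases}
(x_k^+,\ \max\{\lambda_{\min},\gamma_2\lambda_k\})&\text{if }\rho_k\geq\eta_2,\\
(x_k^+,\ \max\{\lambda_{\min},\gamma_1\lambda_k\})&\text{if }\eta_1\leq\rho_k<\eta_2,\\
(x_k,\ \gamma_3\lambda_k)&\text{if }\rho_k<\eta_1.
\end{cases}
\end{equation}
Iteration $k$ is called \emph{successful} when $\rho_k\geq\eta_1$.

\section{Multilevel methods}\label{sec_multi}
\subsection{The lower level model}
Suppose that a cheaper function $f^H:\mathbb{R}^{n_H}\to\mathbb{R}$ is available, with linear maps $R:\mathbb{R}^{n_h}\to\mathbb{R}^{n_H}$ and $P:\mathbb{R}^{n_H}\to\mathbb{R}^{n_h}$.

\begin{assumption}\label{ass_R}
$P=R^T$ and $\|P\|\leq\kappa_R$.
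\end{assumption}

This is the normalization adopted in \cite{cgrv}. If instead $P=\alpha R^T$ with $\alpha>0$, it suffices to divide the constant $K_2$ below by $\alpha$. The lower level model \cite[(9)]{cgrv} is
\begin{equation}\label{lower}
m_k^H(s)=f^H(Rx_k+s)+\sum_{i=1}^q\frac1{i!}\Big(\nabla^if(x_k)[Ps]^i-\nabla^if^H(Rx_k)[s]^i\Big).
\end{equation}
By construction, its derivatives of orders $1,\dots,q$ at $s=0$ are those of $s\mapsto f(x_k+Ps)$.

\subsection{Choice of the level and computation of the step}
For fixed $\kappa_H,\epsilon_H\in(0,1)$, the model \eqref{lower} may be used only if
\begin{equation}\label{test}
\|Rg_k\|\geq\kappa_H\|g_k\|\quad\text{and}\quad\|Rg_k\|>\epsilon_H .
\end{equation}
The resulting method is Algorithm \ref{algo}.

\begin{algorithm}[ht]
\caption{The method MAR$q$ of \cite{cgrv}, seen from the highest level}\label{algo}
\begin{algorithmic}[1]
\STATE Given $x_0$, $\lambda_0$ and $\epsilon\geq0$, set $k=0$.
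\WHILE{$\|g_k\|>\epsilon$}
\STATE Choose $(m_k,Q_k)=(T_k,I)$ or, only if \eqref{test} holds, $(m_k,Q_k)=(m_k^H,P)$.
\STATE Find $s_k$ satisfying \eqref{step} and set $x_k^+=x_k+Q_ks_k$.
\STATE Apply \eqref{rho} and \eqref{update}, and increase $k$ by one.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

Conditions \eqref{step} are those imposed on both kinds of step in \cite[(17), (18)]{cgrv}. They force $s_k\neq0$, because $\nabla m_k(0)=Q_k^Tg_k\neq0$. How the step is found is immaterial; in particular it may come from a recursion over further levels. As in \cite{cgrv}, we count iterations at the highest level.

\section{Convergence theory}\label{sec_conv}
We work under the regularity assumption of \cite{cgrv}.

\begin{assumption}\label{ass_f}
The functions $f$ and $f^H$ are of class $C^q$ and bounded below. The tensors $\nabla^qf$ and $\nabla^qf^H$ are Lipschitz continuous with constants $(q-1)!\,L_h$ and $(q-1)!\,L_H$.
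\end{assumption}

Both regularized models are then coercive, and their global minimizers satisfy \eqref{step}, so the method is well defined. An iteration has \emph{type} $1$ if it uses the Taylor model and \emph{type} $2$ otherwise. We set
\begin{gather*}
M_1=\frac{L_h}{q},\qquad M_2=\frac{L_H+\kappa_R^{q+1}L_h}{q},\qquad M=\max\{M_1,M_2\},\\
\lambda_{\max}=\max\Big\{\lambda_0,\frac{\gamma_3M}{1-\eta_1}\Big\},\qquad K_i=M_i+\theta+\lambda_{\max},\qquad c=\frac{\eta_1\lambda_{\min}}{q+1}.
\end{gather*}

\begin{lemma}\label{lem}
Under Assumptions \ref{ass_R} and \ref{ass_f}, $\lambda_k\leq\lambda_{\max}$ for all $k$, and every successful iteration of type $i$ satisfies
\begin{equation}\label{key}
f(x_k)-f(x_{k+1})\geq c\|s_k\|^{q+1},\qquad \|Q_k^Tg_{k+1}\|\leq K_i\|s_k\|^q .
\end{equation}
\end{lemma}
\begin{proof}
At any iteration of type $i$, consider the error $e(s)=f(x_k+Q_ks)-m_k(s)$. Its derivatives of orders $1,\dots,q$ vanish at $0$. Up to a polynomial of degree at most $q$, it equals $f(x_k+s)$ if $i=1$ and $f(x_k+Ps)-f^H(Rx_k+s)$ if $i=2$. Hence $\nabla^qe$ is Lipschitz with constant $q!\,M_i$, and $\|\nabla^qe(s)\|\leq q!\,M_i\|s\|$. Repeated integration along $[0,s]$ gives
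\begin{equation}\label{error}
\|\nabla e(s)\|\leq M_i\|s\|^q,\qquad |e(s)-e(0)|\leq\frac{M_i}{q+1}\|s\|^{q+1}.
\end{equation}
By \eqref{error} and \eqref{step},
\begin{equation}\label{ratio}
1-\rho_k=\frac{e(s_k)-e(0)}{m_k(0)-m_k(s_k)}\leq\frac{M}{\lambda_k}.
\end{equation}
Thus $\lambda_k$ can increase only when $\lambda_k<M/(1-\eta_1)$, so it never exceeds $\lambda_{\max}$. At a successful iteration, the first inequality in \eqref{key} follows from $\rho_k\geq\eta_1$, \eqref{step} and $\lambda_k\geq\lambda_{\min}$. The second follows from $Q_k^Tg_{k+1}=\nabla e(s_k)+\nabla m_k(s_k)$, again by \eqref{error} and \eqref{step}.
\end{proof}

\subsection{Global convergence}\label{sec_glob}
Let $\epsilon=0$ and suppose that the method does not stop. Since $\lambda_k$ is bounded, there are infinitely many successful iterations. Since $f$ is bounded below, \eqref{key} shows that $s_k\to0$ along them, and then that $Rg_{k+1}\to0$ along them, whatever their type. The other iterations do not move the iterate, so $Rg_k\to0$. Consequently \eqref{test} fails for all large $k$. From then on $Q_k=I$, and \eqref{key} gives $g_k\to0$ in the same way. This proves the following result, which contains \cite[Theorem 1]{cgrv}.

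\begin{theorem}\label{th_glob}
Under Assumptions \ref{ass_R} and \ref{ass_f}, Algorithm \ref{algo} with $\epsilon=0$ either stops at a critical point or generates a sequence with $\nabla f(x_k)\to0$. It uses the lower level model only finitely often.
\end{theorem}

The last property was also observed in \cite{tv} for the method studied there.

\subsection{Worst-case complexity}\label{sec_compl}
Let now $\epsilon>0$, let $f_{\rm low}$ be a lower bound on $f$, and put
\begin{equation}\label{constants}
p=\frac{q+1}{q},\qquad \omega=1+\frac{|\log\gamma_2|}{\log\gamma_3},\qquad
K_3=\frac1c\max\Big\{2K_1^p,\Big(\frac{K_2}{\kappa_H}\Big)^p\Big\}.
\end{equation}
Let $\chi_k=1$ if \eqref{test} holds at $x_k$, and $\chi_k=0$ otherwise. Our potential is
\[
\Phi_k=\omega\,(F_k+\chi_k)+\frac{\log(\lambda_{\max}/\lambda_k)}{\log\gamma_3},
\qquad\text{where}\quad F_k=K_3\,\frac{f(x_k)-f_{\rm low}}{\epsilon^p}.
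\]
It is nonnegative by Lemma \ref{lem}. We claim that
\begin{equation}\label{drop}
\Phi_{k+1}\leq\Phi_k-1\qquad\text{whenever }\|g_{k+1}\|>\epsilon .
\end{equation}
An unsuccessful iteration leaves $F_k+\chi_k$ unchanged and lowers the last term of $\Phi_k$ by one. A successful iteration has $\lambda_{k+1}\geq\gamma_2\lambda_k$, so it raises that term by at most $\omega-1$. It remains to see, from \eqref{key}, that it lowers $F_k+\chi_k$ by at least one.
\begin{itemize}
\item For a Taylor step, $\|s_k\|^q\geq\epsilon/K_1$. So $F_k$ falls by at least $cK_3/K_1^p\geq2$, while $\chi_k$ rises by at most one.
\item For a lower level step, $\chi_k=1$ and $F_{k+1}\leq F_k$, so we are done if $\chi_{k+1}=0$. If $\chi_{k+1}=1$, then $K_2\|s_k\|^q\geq\|Rg_{k+1}\|\geq\kappa_H\epsilon$, and $F_k$ falls by at least $cK_3(\kappa_H/K_2)^p\geq1$.
\end{itemize}
This proves \eqref{drop}. It applies to every iteration that is followed by another, so there are at most $\Phi_0+1$ iterations. We have proved the main theorem.

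\begin{theorem}\label{th_compl}
Under Assumptions \ref{ass_R} and \ref{ass_f}, for every $q\geq1$ and $\epsilon>0$, Algorithm \ref{algo} reaches a point with $\|\nabla f(x_k)\|\leq\epsilon$ after at most
\begin{equation}\label{bound}
\omega K_3\,\frac{f(x_0)-f_{\rm low}}{\epsilon^{(q+1)/q}}+\frac{\log(\lambda_{\max}/\lambda_0)}{\log\gamma_3}+\omega+1
\end{equation}
iterations, successful or not, where $\omega$ and $K_3$ are given by \eqref{constants}.
\end{theorem}

The bound holds for every admissible choice of levels and steps, and it does not depend on $\epsilon_H$.

\subsection{Local convergence}\label{sec_loc}
Let $q\geq2$. Theorem 3 of \cite{cgrv} asserts that, if a level set of the run is bounded and an accumulation point $x^*$ is second-order critical, then $x_k\to x^*$ with order $q$. Its proof also uses the error bound of \cite{yzs} on the distance to the set of second-order critical points. Section \ref{ex_loc} shows that the assertion fails even under that error bound. A correct statement holds under the following weaker condition, where $\mathcal Z$ is the set of all critical points of $f$.

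\begin{assumption}\label{ass_eb}
There is $\kappa_{EB}>0$ such that $\mathrm{dist}(x,\mathcal Z)\leq\kappa_{EB}\|\nabla f(x)\|$ for all $x$ near $x^*$.
\end{assumption}

\begin{theorem}\label{th_loc}
Let $q\geq2$, let $x^*$ be an accumulation point of an infinite run of Algorithm \ref{algo} with $\epsilon=0$, and suppose that Assumptions \ref{ass_R}--\ref{ass_eb} hold. Then $x_k\to x^*$ and, along the successful iterations,
\[
\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^\nu),\qquad \nu=\frac{2q}{q+1}.
\]
If $\nabla^2f(x^*)$ is nonsingular, the same holds with $q$ in place of $\nu$.
\end{theorem}

By Theorem \ref{th_glob} this is a statement about the one-level method, and its ingredients are known. The order $\nu$ comes from \cite{qp}, the geometry of the error bound is studied in \cite{rb}, and order $q$ at nondegenerate minimizers is treated in \cite{dn,wlhc}. A complete proof is given in the appendix.

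\section{Examples}\label{sec_ex}
In this section we justify the differences between our statements and those of \cite{cgrv}. In our notation, the bound printed in \cite[Theorem 2]{cgrv} is
\begin{equation}\label{printed}
\Big(1+\frac{|\log\gamma_1|}{\log\gamma_3}\Big)\frac1c\max\Big\{\tilde K_1,\frac{\tilde K_2}{\kappa_H}\Big\}^p\,\frac{f(x_0)-f_{\rm low}}{\epsilon^p}+\frac{\log(\tilde\lambda/\lambda_0)}{\log\gamma_3}.
\end{equation}
Here $\tilde\lambda=(q+1)M/(1-\eta_1)$ is the upper bound claimed there for $\lambda_k$, and, with this bound inserted, $\tilde K_1=L_h+\theta+\tilde\lambda$ and $\tilde K_2=\kappa_R^2L_h+L_H+\theta+\tilde\lambda$. The power $\kappa_R^2$ is a slip for $\kappa_R^{q+1}$, since it arises from estimating $\kappa_R\|Ps\|^q$.

Apart from this, \eqref{bound} enlarges \eqref{printed} in four places: the factor $2$ in $K_3$, the term $\omega+1$, the dependence of $\lambda_{\max}$ on $\lambda_0$ and $\gamma_3$ (present also in \cite{prs}), and $\gamma_2$ in place of $\gamma_1$. None of these changes can be omitted.

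\subsection{The factor two and the additive term}
Let $q=2$, $R=(1,0,0)$ and $f^H=0$. Fix a smooth function $\phi\geq-1$ with bounded third derivative and $\phi(w)=w$ for $w\geq0$. For $\tau>0$ let
\[
f(u,v,w)=\phi(w)+\frac{\epsilon}{2\tau}\big((u+v)^2+v^2\big).
\]
The constant $L_h$ depends only on $\phi$. At $A_j=(2\tau,-\tau,j)$ and $B_j=(\tau,-\tau,j)$, with $j\geq0$,
\[
f(A_j)=j+\epsilon\tau,\quad \nabla f(A_j)=(\epsilon,0,1),\qquad
f(B_j)=j+\frac{\epsilon\tau}2,\quad \nabla f(B_j)=(0,-\epsilon,1).
\]
Take $\lambda_0<3$, $\theta=\epsilon+4$, and $\epsilon$ so large that \eqref{test} holds at $A_j$. Consider the path $A_n,B_n,A_{n-1},\dots,A_0$, which alternates the lower level step $-\tau$ and the Taylor step $(\tau,0,-1)$. The models are exact along these steps up to a constant, so $\rho_k=1$ and $\lambda_k\leq\lambda_0$. The model decreases are $\epsilon\tau/2$ and $1-\epsilon\tau/2$, and the model gradients at the steps are $0$ and $(\epsilon,0,1)$. Hence \eqref{step} holds for small $\tau$. Note that $R\nabla f(B_j)=0$: the test fails after every lower level step.

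This run has at least $2n$ iterations, and $f(x_0)-f_{\rm low}\leq n+2$ for $f_{\rm low}=-1$. Choose $\gamma_3=2$, then $\eta_1,\gamma_1,\gamma_2,\kappa_H$ close to $1$ and $\lambda_{\min}$ close to $3$, and finally $\epsilon$ large. The ratios $K_i/\epsilon$ and $\tilde K_i/\epsilon$ are then close to $1$. As $n\to\infty$, the ratio of \eqref{printed} to $n$ has a limit as close to $1$ as we wish, and that of \eqref{bound} a limit as close to $2$. So \eqref{printed} is violated, and $K_3$ cannot be multiplied by any absolute constant smaller than one. The size of $\epsilon$ is irrelevant, since $f,\epsilon,\epsilon_H,\theta,\lambda_0,\lambda_{\min}$ can be scaled down together.

Now delete $w$ and $\phi$, and use the tolerance $\epsilon/2$. The same first step is admissible and does not end the run, so there are at least two iterations. Yet $\lambda_{\max}=\lambda_0$ and, with $f_{\rm low}=0$, the first two terms of \eqref{bound} tend to zero with $\tau$. An additive term of at least $2$ is therefore needed.

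\subsection{The regularization parameter}
Let $q=1$, $f(x)=x^2/2$, $f^H=0$, $R=1$, $x_0=1$, $\epsilon=1/4$, $\lambda_{\min}=1/2$ and $\eta_1=\eta_2=3/4$, so that $\tilde\lambda=8$. The Taylor step $s_k=-x_k/\lambda_k$ has $\rho_k=1-1/(2\lambda_k)$, and is accepted exactly when $\lambda_k\geq2$.

First take $\lambda_0=1$ and $\gamma_1=\gamma_2=1/2$, and let $\gamma_3\to\infty$. Then $\lambda_k\geq2^{1-k}\gamma_3$ for $k\geq1$, so $x_k\to1$ for each fixed $k$. The number of iterations is unbounded, while \eqref{printed} stays bounded. Thus $\lambda_{\max}$ must depend on $\gamma_3$. It must also depend on $\lambda_0$, since \eqref{printed} is negative for large $\lambda_0$.

Next take $\lambda_0=8$, $\gamma_2=1/8$ and $\gamma_1=1/\gamma_3$, and let $\gamma_3\downarrow1$. Then $x_1=7/8$ and $\lambda_1=1$, and at least $\log2/\log\gamma_3$ rejections follow. Here $\lambda_{\max}=\tilde\lambda$ and \eqref{printed} is constant. Thus $\gamma_1$ cannot replace $\gamma_2$.

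\subsection{The local rate}\label{ex_loc}
Let $q\geq2$. Let $f$ be smooth on $\mathbb{R}^2$ and equal to $(\|x\|-1)^2$ for $\|x\|\geq1/2$, with a nondegenerate maximum as its only critical point in the remaining disc. Take $f^H=0$ and $R=(1,0)$. Assumption \ref{ass_f} holds and the level sets are bounded. The second-order critical points form the unit circle, and the error bound holds near it.

Choose $\lambda_{\min}\geq M/(1-\eta_1)$, $b>\sqrt{\lambda_0+M}$ and $\theta>2b+M+\lambda_0$. For small $t_0>0$ define
\[
t_{k+1}=t_k^\nu,\qquad x_k=\big(1+b\,t_k^{(q+1)/2}\big)(\cos t_k,\sin t_k),\qquad s_k=x_{k+1}-x_k,\qquad x^*=(1,0).
\]
As $t_0\to0$ we have, uniformly in $k$,
\[
\|s_k\|\sim\|x_k-x^*\|\sim t_k,\qquad f(x_k)-f(x_{k+1})\sim b^2t_k^{q+1},\qquad \|g_{k+1}\|=2b\,t_k^q .
\]
By \eqref{error}, for small $t_0$ each $s_k$ satisfies \eqref{step} for the Taylor model and any $\lambda_k\leq\lambda_0$. By \eqref{ratio} it is accepted, so $\lambda_k\leq\lambda_0$ throughout. We obtain a run in which every iteration is successful and $\|x_{k+1}-x^*\|/\|x_k-x^*\|^\nu\to1$. Since $\nu<q$, this contradicts \cite[Theorem 3]{cgrv}. It also shows that the order $\nu$ in Theorem \ref{th_loc} is sharp.

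\section{Conclusions}\label{sec_concl}
We have derived the global convergence and the complexity of the multilevel methods of \cite{cgrv} from one error estimate and one potential. The reason for the bound is that an accepted lower level step either decreases $f$ by a fixed multiple of $\epsilon^{(q+1)/q}$ or is the last one before a Taylor step or termination. The form of the lower level model enters only through \eqref{error}, so the proof applies to any model with that accuracy.

\appendix
\section{Proof of Theorem \ref{th_loc}}
By Theorem \ref{th_glob}, $x^*\in\mathcal Z$. We first show that there are $C,r>0$ such that
\begin{equation}\label{pl}
f(x)-f(x^*)\leq C\|\nabla f(x)\|^2\qquad\text{for }\|x-x^*\|<r.
\end{equation}
Let $\Pi$ be the orthogonal projector onto the range of $\nabla^2f(x^*)$. The set $\mathcal N=\{x:\Pi\nabla f(x)=0\}$ contains $\mathcal Z$, and near $x^*$ it is a $C^1$ manifold by the implicit function theorem. For $x$ near $x^*$ let $z$ be a nearest point of $\mathcal Z$; it is also near $x^*$. The derivative of $(I-\Pi)\nabla f$ vanishes at $x^*$. So for $x\in\mathcal N$ close enough to $x^*$, Assumption \ref{ass_eb} gives
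\[
\|x-z\|\leq\kappa_{EB}\big\|(I-\Pi)\big(\nabla f(x)-\nabla f(z)\big)\big\|\leq\tfrac12\|x-z\|,
\]
that is, $x=z$. Thus $\mathcal Z$ coincides near $x^*$ with the manifold $\mathcal N$, and $f$ is locally constant on it. For any $x$ near $x^*$ it follows that $f(x)-f(x^*)=f(x)-f(z)=O(\|x-z\|^2)$, and Assumption \ref{ass_eb} yields \eqref{pl}.

We now argue as in \cite{qp}. Discard the unsuccessful iterations and finitely many initial ones, and renumber. By Theorem \ref{th_glob} and \eqref{key} we may assume that all steps are Taylor steps, that $s_k\to0$, and that $f(x_k)$ decreases to $f(x^*)$. Whenever $\|x_{k+1}-x^*\|<r$, \eqref{key} and \eqref{pl} give
\[
c\|s_{k+1}\|^{q+1}\leq f(x_{k+1})-f(x^*)\leq CK_1^2\|s_k\|^{2q},
\]
so $\|s_{k+1}\|\leq D\|s_k\|^\nu$ for a constant $D$. Since $\nu>1$, we can choose $j$ with $\|x_j-x^*\|+2\|s_j\|<r$ and $D\|s_j\|^{\nu-1}\leq1/2$. By induction, all later iterates lie within distance $r$ of $x^*$ and each step is at most half as long as the previous one. The sequence therefore converges, necessarily to $x^*$, and
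\[
\|x_{k+1}-x^*\|\leq2\|s_{k+1}\|\leq2D\|s_k\|^\nu\qquad(k\geq j).
\]
For large $k$ the right-hand side is at most $\|s_k\|/2$. The triangle inequality then gives $\|s_k\|\leq2\|x_k-x^*\|$, which proves the order $\nu$. If $\nabla^2f(x^*)$ is nonsingular, then
\[
\|x_{k+1}-x^*\|=O(\|g_{k+1}\|)=O(\|s_k\|^q)=O(\|x_k-x^*\|^q),
\]
which completes the proof.\qed

\end{document}
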